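# Constraint aggregation on an arbitrary convex set: randomization breaks the ε⁻² barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many aggregated constraints are needed to minimize a known convex function over a known compact convex set $X\subset\mathbf R^n$, subject to $m$ linear inequalities. We assume only that the system is consistent and that its residuals are bounded by one on $X$. The classical estimate for accuracy $\varepsilon$ is $O(\varepsilon^{-2}\ln m)$. We prove that, for every $X$, a randomized proximal aggregation method needs only $\varepsilon^{-4/3}n^{o(1)}\,\mathrm{polylog}(m/\varepsilon)$ evaluations of residuals and aggregates. Deterministic methods need order $\varepsilon^{-2}$ evaluations on some polytopes with $m,n$ polynomial in $1/\varepsilon$. The metric of the proximal term is learned from random aggregates, by means of a matrix recovery theorem valid in every finite-dimensional norm. The estimates count queries only. The recovery map is not shown to be efficiently computable.

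**Key words:** Constraint aggregation, proximal-point method, multiplicative weights, oracle complexity, K-convexity.

## 1 Introduction

Consider the problem

$$\min_{x\in X} f(x)\quad\text{subject to}\quad Ax\le b. \tag{1}$$

Here $X\subset\mathbf R^n$ is compact and convex, $f$ is convex and continuous on $X$, and $A$ has rows $a_1,\dots,a_m$. We suppose that (1) is feasible, with optimal value $f_*$, and we scale the constraints so that

$$|\langle a_i,x\rangle-b_i|\le 1\qquad(x\in X,\ i=1,\dots,m). \tag{2}$$

A method knows $X$ and $f$ and may perform any computation with them. It learns about $A$ and $b$ through *queries* of two kinds:

- the residual $Ax-b$ at a point $x\in X$;
- the aggregate $(A^Ty,\langle y,b\rangle)$ for weights $y\ge0$.

Signed weights cost two queries.

The aggregation method of Ermoliev, Kryazhimskii and Ruszczyński [2] reduces the residual at the rate $k^{-1/2}$. With exponential weights, $O(\varepsilon^{-2}\ln m)$ queries give violation at most $\varepsilon$, whatever the set $X$ [3, 4]. Klein and Young [5] showed that Dantzig–Wolfe type methods cannot improve the exponent.

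Davidson [1] proposed to cure this slow convergence by adding a proximal term to the aggregated subproblem. His estimates involve the Euclidean norm of $A$ and regularity constants, which (2) does not control. This leaves open whether regularization improves the rate on *every* set $X$, under (2) alone.

The faster methods known to us need more structure:

- Smoothing and mirror-prox [6, 7] give $O(1/\varepsilon)$ when $X$ has a strongly convex regularizer of small range. For general $X$ they lose a power of $n$.
- Sherman [8] treats boxes.
- Diakonikolas and Kornowski [9] treat packing and covering programs.
- Karmarkar, O'Carroll and Sidford [10] obtain $\tilde O(\varepsilon^{-2/3})$ for the simplex and the Euclidean ball. Lower bounds for these two sets are in [11, 12].

To our knowledge, no exponent below 2 was known for general $X$ without a polynomial factor in $m$ or $n$.

Below, $C$ denotes an absolute constant that may change from one occurrence to the next, and

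$$\kappa(n)=\exp\sqrt{\ln(n+15)\,\ln\ln(n+15)}=n^{o(1)}.$$

**Theorem 1.** *For all $X,f,m$ and $\varepsilon\in(0,1/2)$ there is a randomized method with the following property. For every feasible problem (1) satisfying (2), it makes at most*

$$\big(\kappa(n)\ln(2m/\varepsilon)\big)^C\,\varepsilon^{-4/3}$$

*queries, and with probability at least $1-\varepsilon$ it returns $x\in X$ such that*

$$\max_i(Ax-b)_i\le\varepsilon,\qquad f(x)\le f_*+\varepsilon\,(\max_X f-\min_X f).$$

**Theorem 2.** *For every $k\ge1$ there is a polytope $X$ of dimension $O(k^{13}\ln(k+1))$ with the following property. Every deterministic method making $k$ queries has violation at least $1/(4\sqrt{k+1})$ on some consistent system of $8(k+1)$ inequalities satisfying (2).*

Thus, for $m,n$ polynomial in $1/\varepsilon$, randomized methods need at most $\varepsilon^{-4/3-o(1)}$ queries, whereas the classical exponent 2 is optimal for deterministic ones.

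Section 2 defines and analyzes the method, given a procedure that supplies its metric. Section 3 constructs this procedure from a recovery theorem, which is the main new ingredient and is proved in section 4. Section 5 treats deterministic methods.

## 2 Regularized aggregation with a learned metric

### 2.1 Definition of the algorithm

We first take $f\equiv0$. Put $Z=(X-X)/2$. By (2), $|\langle a_i,z\rangle|\le1$ on $Z$. The following lemma is proved in section 3.

**Lemma 1.** *Let $1\le R\le T$ be integers, let $\theta\in(0,1/2)$, and put $L=(\kappa(n)\ln(2T/\theta))^C$. Given $w\in\mathbf R^m_+$, a randomized procedure makes at most $LR$ queries and returns a positive semidefinite quadratic form $Q$ with $\max_ZQ\le L|w|_1$. With probability at least $1-\theta$,*

$$\sum_i w_i\langle a_i,z\rangle^2\le Q(z)+L|w|_1/\sqrt R\qquad\text{for all } z\in Z. \tag{3}$$

Fix $T$ and $\theta$, and put $\eta=(400L\sqrt T)^{-1/2}$. For real $s$ and $w>0$ define

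$$\pi(s,w)=\min_{v\ge w}\tfrac12\big(v+e^{2s}/v\big).$$

The minimum is attained at $v=\max(w,e^s)$. The function $\pi$ is increasing, convex and continuously differentiable in $s$, with second derivative at most $2\max(w,e^s)$.

Choose $x^0\in X$, and set $r^0=Ax^0-b$, $s^0=0$ and $w^0=(1,\dots,1)$. Call Lemma 1 for $w^0$ with $R=T$. For $t=1,\dots,T$, let $Q_t$ be the sum of all forms obtained so far, and compute

$$y_i^t=\partial_s\pi(s_i^{t-1}+\eta r_i^{t-1},\,w_i^{t-1}),$$

$$x^t\in\arg\min\{Q_t(x-x^{t-1}):\ x\in X,\ \langle y^t,Ax-b\rangle\le0\}, \tag{4}$$

$$r^t=Ax^t-b,\qquad s^t=s^{t-1}+\eta r^t,\qquad w_i^t=\max(w_i^{t-1},e^{s_i^t}).$$

Then, for every $j\ge0$ such that $2^j$ divides $t$, call Lemma 1 with $R=2^j$ for the weights

$$w_I=w^t-w^{t-2^j},\qquad I=\{t-2^j+1,\dots,t\}.$$

The output is $\bar x=T^{-1}\sum_{t=1}^Tx^t$.

Step (4) is Davidson's projection onto a single aggregate, with a different metric and different weights. The look-ahead in $y^t$ is taken from optimistic learning [13], and the growing metric from [14]. The running maximum in $\pi$ follows the pathwise proof of Doob's inequality [15]. The idea of learning part of $A$ during the iterations is also central to [10].

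### 2.2 Convergence analysis

There are at most $2T$ calls of Lemma 1, and the method makes $O(LT\ln(2T))$ queries. Each call uses fresh randomness. Hence (3) holds in all calls with probability at least $1-2T\theta$, and we assume that it does. Put

$$W=|w^T|_1,\qquad \mathcal V=\sum_{t=1}^T\sum_i w_i^{t-1}(r_i^t-r_i^{t-1})^2 .$$

We first bound $\mathcal V$. A feasible point $x^*$ is admissible in (4), so

$$Q_t(x^t-x^{t-1})\le Q_t(x^*-x^{t-1})-Q_t(x^*-x^t).$$

For each $j$, the weights $w_I$ with $|I|=2^j$ have total mass at most $W$. Summing over $t$, with $Q_0=0$, we obtain

$$\sum_tQ_t(x^t-x^{t-1})\le\sum_t(Q_t-Q_{t-1})(x^*-x^{t-1})\le4L(\log_2T+2)W\le12L\sqrt T\,W .$$

The binary expansion of $t-1$ writes $w^{t-1}$ as $w^0$ plus a sum of vectors $w_I$. Each $I$ is used for at most $|I|$ values of $t$. Apply (3) to these vectors at $z=(x^t-x^{t-1})/2$. The additive errors sum to at most

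$$4L\Big(m\sqrt T+W\sum_{2^j\le T}2^{j/2}\Big)\le18L\sqrt T\,W .$$

Thus $\mathcal V\le30L\sqrt T\,W$.

Now consider $\Pi_t=\sum_i\pi(s_i^t,w_i^t)=\sum_i\pi(s_i^t,w_i^{t-1})$. Expand $\pi(\cdot,w_i^{t-1})$ at $s_i^{t-1}+\eta r_i^{t-1}$. Use convexity towards $s_i^{t-1}$, and the bound $2ew_i^{t-1}$ on the second derivative towards $s_i^t$. This gives

$$\Pi_t\le\Pi_{t-1}+\eta\langle y^t,r^t\rangle+e\eta^2\sum_iw_i^{t-1}(r_i^t-r_i^{t-1})^2 .$$

The middle term is nonpositive by (4). Therefore

$$W/2\le\Pi_T\le m+e\eta^2\mathcal V\le m+W/4 .$$

Hence $e^{s_i^T}\le W\le4m$ for all $i$, that is,

$$\max_i(A\bar x-b)_i\le\frac{\ln(4m)}{\eta T}=20\sqrt L\,\ln(4m)\,T^{-3/4}. \tag{5}$$

**Proof of Theorem 1.** Take $\theta=\varepsilon/(2T(\lceil\log_2(1/\varepsilon)\rceil+1))$. A suitable $T\le(\kappa(n)\ln(2m/\varepsilon))^C\varepsilon^{-4/3}$ makes (5) at most $\varepsilon$.

Run the algorithm on the sets $X\cap\{f\le v\}$. Start with $v=\max_Xf$, and then perform $\lceil\log_2(1/\varepsilon)\rceil$ bisections of $[\min_Xf,\max_Xf]$. Call a run successful if all its subproblems are feasible and its output has violation at most $\varepsilon$. One further query checks this. A success lowers the upper endpoint, and a failure raises the lower one.

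With probability at least $1-\varepsilon$, every run with $v\ge f_*$ succeeds. The lower endpoint then never exceeds $f_*$, and the last successful output has the required properties. ∎

## 3 Construction of the metric

From now on $g$ is a standard Gaussian vector and $\xi$ is a vector of independent random signs. Both are independent of the other data.

**Theorem 3.** *Let $\|\cdot\|$ be any norm on $\mathbf R^d$, and let $\mathcal A$ be the set of $m\times d$ matrices whose rows have norm at most one. For every integer $R\ge1$ there is a randomized procedure that uses at most $\kappa(d)^CR\ln(2m)$ nonadaptive products $A^Ty$, $y\in\mathbf R^m$, and returns $\hat A\in\mathcal A$ with*

$$\mathbf E\|(A-\hat A)^Tg\|\le\kappa(d)^C\,m/\sqrt R\qquad\text{for every }A\in\mathcal A .$$

*If $m\le R$, it returns $\hat A=A$.*

In a Euclidean norm one can take $\hat A=0$ for $m>R$. In $\ell_1$ the statement amounts to sparse recovery of each column. The theorem says that in every norm, the part of $A$ that cannot be recovered shows square-root cancellation between blocks of $m/R$ rows.

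To obtain Lemma 1 we combine it with repeated halving, a device used for spectral approximation in [16]. We also use symmetrization and the one-sided contraction inequality [17, Chapter 4]:

$$\mathbf E\sup_{u\in U}\sum_l\xi_lu_l^2\le2c\,\mathbf E\sup_{u\in U}\sum_l\xi_lu_l\qquad(U\subset[-c,c]^k).$$

**Proof of Lemma 1.** We may assume that $|w|_1=1$ and that $Z\ne\{0\}$. Restrict the rows to the span of $Z$, of dimension $d\le n$, and put $\|a\|=\max_{z\in Z}\langle a,z\rangle$. By John's theorem, in suitable coordinates

$$|a|/\sqrt d\le\|a\|\le|a|. \tag{6}$$

Let $J=\lceil\log_2(nR)\rceil$, and let $A_J$ consist of $2^J$ rows of $A$ drawn independently with probabilities $w$. Obtain $A_{j-1}$ from $A_j$ by keeping one randomly chosen row from each consecutive pair. Write $M^-$ for the same selection from a matrix $M$ with $2^j$ rows, and put $q_j(M)=2^{-j}|Mz|^2$, a function of $z$.

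Apply Theorem 3 to every $A_j$, with independent randomness. Its products are aggregates of the original system. Put $D_j=A_j-\hat A_j$, so that $D_0=0$. Define the nonnegative errors

$$e_{J+1}=\sup_Z\Big(\sum_iw_i\langle a_i,z\rangle^2-q_J(A_J)\Big),\qquad e_j=\sup_Z\big(q_j(D_j)-q_{j-1}(D_j^-)\big)\quad(1\le j\le J).$$

Symmetrization, contraction and (6) give

$$\mathbf Ee_{J+1}\le4\cdot2^{-J}\,\mathbf E\|A_J^T\xi\|\le4\sqrt{d/2^J}\le4/\sqrt R .$$

The selection from $A_j$ is independent of $D_j$, whose rows have norm at most 2. Apply contraction separately to the first and the second members of the pairs. Since $\mathbf E\|M^T\xi\|\le\sqrt{\pi/2}\,\mathbf E\|M^Tg\|$, we get

$$\mathbf Ee_j\le8\cdot2^{-j}\,\mathbf E\|D_j^T\xi\|\le11\,\kappa(d)^C/\sqrt R .$$

Now $A_J=D_J+\hat A_J$ and $D_j^-=D_{j-1}+\hat A_{j-1}-\hat A_j^-$. The triangle inequality yields, on $Z$,

$$\Big(\sum_iw_i\langle a_i,z\rangle^2\Big)^{1/2}\le\sqrt{q_J(\hat A_J)}+\sum_{j=1}^J\sqrt{q_{j-1}(\hat A_{j-1}-\hat A_j^-)}+\sum_{j=1}^{J+1}\sqrt{e_j}.$$

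Take

$$Q=2(J+1)\Big[q_J(\hat A_J)+\sum_{j=1}^Jq_{j-1}(\hat A_{j-1}-\hat A_j^-)\Big].$$

This form is known to the method and is at most $8(J+1)^2$ on $Z$. By the Cauchy–Schwarz inequality, it bounds the left side of (3) up to the error $2(J+1)\sum_je_j$. With probability at least $1/2$, this error is at most twice its mean. The sum of $\lceil\log_2(1/\theta)\rceil$ independent copies of $Q$ has the required properties. ∎

## 4 Recovery in an arbitrary norm

### 4.1 Preliminaries

If $m\le R$, we query the rows one by one. So assume $R\le m$, and choose coordinates satisfying (6). For matrices, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and product, and $\|\cdot\|_1$ denotes the trace norm. We use two known facts.

**K-convexity** (Pisier [18, Chapter 2]). Let $K=C\ln(d+1)\ge1$. For every norm on $\mathbf R^d$ and every square-integrable $\mathbf R^d$-valued function $F$ of a standard Gaussian vector $\gamma$ of any dimension,

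$$\mathbf E\big\|\mathbf E[F\gamma^T]\,\gamma\big\|^2\le K^2\,\mathbf E\|F\|^2. \tag{7}$$

By Jensen's inequality, $F$ may also depend on other random variables.

**Pinsker's inequality for matrices.** For positive definite $P$ and $P'$,

$$\|P-P'\|_1^2\le2(\operatorname{tr}P+\operatorname{tr}P')\operatorname{tr}(P\ln P-P\ln P'-P+P'). \tag{8}$$

Indeed, passing to the diagonals in an eigenbasis of $P-P'$ does not increase the last trace [19]. It remains to use $p\ln(p/q)-p+q\ge(p-q)^2/(2p+2q)$ and the Cauchy–Schwarz inequality.

We approximate the squared norm by

$$\varphi_\mu(z)=\min_{z'}\big(\|z'\|^2+\mu|z-z'|^2\big).$$

This is the square of a norm. Its gradient is $2\mu$-Lipschitz, and $\langle z,\nabla\varphi_\mu(z)\rangle=2\varphi_\mu(z)$. Moreover,

$$\varphi_\mu(z)\le\min(\|z\|^2,\mu|z|^2),\qquad \|z\|^2\le2\varphi_\mu(z)\ \text{ if }\mu\ge1. \tag{9}$$

Calculations below that involve Hessians are to be made for Gaussian mollifications, followed by a passage to the limit. For a random matrix $M$ put

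$$\ell_\mu(M)=\big(\mathbf E\,\varphi_\mu(M^Tg)\big)^{1/2},$$

where the expectation is over both $M$ and $g$.

A *probe* consists of a uniformly random map $h:\{1,\dots,m\}\to\{1,\dots,R\}$ and a Gaussian vector $g$. Its answers are the $R$ aggregates $\sum_{h(i)=j}g_ia_i$, as in the hashing sketch of [20].

Until the last part of section 4.3, $A$ is random, with an arbitrary Borel distribution on $\mathcal A$. Let $\mathcal F_t$ be generated by the first $t$ independent probes and their answers, and put

$$D_t=A-\mathbf E[A\mid\mathcal F_t].$$

The rows of $D_t$ have norm at most 2. If $t\ge s$ and $U$ is bounded and $\mathcal F_t$-measurable, then $D_tU=D_sU-\mathbf E[D_sU\mid\mathcal F_t]$. Therefore

$$\ell_\mu(D_tU)\le2\ell_\mu(D_sU). \tag{10}$$

### 4.2 One refinement step

The next lemma increases $\mu$ by an arbitrary factor $\Lambda$, at a loss that does not depend on $\Lambda$. The proof stops at times when one more probe teaches little, as in the pinning argument of [21]. It also uses a conditional covariance as a Stein kernel, in the sense of [22].

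**Lemma 2.** *Let $0<\mu\le1$, let $\Lambda\ge2$ be an integer, and put*

$$\nu=\Lambda\mu,\qquad r=\lceil\Lambda^2\ln(1+4md^2)\rceil,\qquad\lambda=\ell_\mu(D_s)+m/\sqrt R .$$

*Then $\ell_\nu(D_{s+\Lambda+r})\le38K^2\lambda$.*

**Proof.** Write $D=D_s$ and $\varphi=\varphi_\nu$. Note that $\lambda\ge1$.

*Step 1: splitting off a part of small Euclidean norm.* For fixed $D$, let $D^Tg=z'(g)+z''(g)$ be the optimal decomposition in $\varphi_\mu$. Put $N^T=\mathbf E_g[z'g^T]$ and $M^T=\mathbf E_g[z''g^T]$. By (7) and Bessel's inequality,

$$D=N+M,\qquad\mathbf E\|N^Tg\|^2\le K^2\lambda^2,\qquad\mathbf E|M|^2\le\lambda^2/\mu .$$

The probes do not reveal the aggregates of $M$. We therefore replace $M$ by a known linear image of $D$.

For $t\ge s$, let $\rho_t$ be the minimum of $\mathbf E|DU-N|^2$ over all $\mathcal F_t$-measurable $d\times d$ matrices $U$ of operator norm at most one. It is attained, by weak compactness. The sequence $\rho_t$ is nonincreasing, and the choice $U=I$ shows that $\rho_s\le\lambda^2/\mu$. Hence some $t_1\in[s,s+\Lambda)$ satisfies

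$$\rho_{t_1}-\rho_{t_1+1}\le\lambda^2/\nu .$$

Let $U$ attain $\rho_{t_1}$, and put $\Delta=DU-N$. Let $g$ be the Gaussian vector of probe $t_1+1$, and put $u=(DU)^Tg$ and $H=\nabla^2\varphi(u)$. Since $A^Tg$ is the sum of the answers to this probe, $u$ and $H$ are $\mathcal F_{t_1+1}$-measurable. Also $0\preceq H\preceq2\nu I$. So $U(I-H/(4\nu))$ is admissible for $\rho_{t_1+1}$, and

$$\rho_{t_1+1}\le\rho_{t_1}-\frac{\mathbf E\langle\Delta,DUH\rangle}{2\nu}+\frac{\mathbf E|DUH|^2}{16\nu^2}.$$

Gaussian integration by parts gives

$$\mathbf E\langle\Delta,DUH\rangle=\mathbf E\langle\Delta^Tg,\nabla\varphi(u)\rangle,$$

$$\mathbf E|DUH|^2\le2\nu\,\mathbf E\langle DU,DUH\rangle=2\nu\,\mathbf E\langle u,\nabla\varphi(u)\rangle=4\nu\,\mathbf E\varphi(u).$$

Together with the convexity of $\varphi$, these relations imply

$$\mathbf E\varphi(u)\le\mathbf E\varphi(N^Tg)+\mathbf E\langle\Delta^Tg,\nabla\varphi(u)\rangle\le K^2\lambda^2+2\lambda^2+\tfrac12\mathbf E\varphi(u).$$

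With $B=D(I-U)=M-\Delta$ we have proved that

$$\ell_\nu(DU)^2\le6K^2\lambda^2,\qquad\mathbf E|B|^2\le\mathcal E:=4\lambda^2/\mu . \tag{11}$$

Here $\mathcal E\ge4$, and by (6) the rows $\beta_i$ of $B$ satisfy $|\beta_i|^2\le16d$.

*Step 2: stabilizing the covariances.* For $t\ge t_1$ put

$$B_t=B-\mathbf E[B\mid\mathcal F_t]=D_t(I-U),$$

and denote its rows by $\beta_{t,i}$. With $(h,g)$ the probe number $t+1$, define

$$\Sigma_i=\mathbf E[\beta_{t,i}\beta_{t,i}^T\mid\mathcal F_t],\qquad\Sigma=\sum_i\Sigma_i,\qquad\Sigma^{(j)}=\sum_{h(i)=j}\Sigma_i,$$

$$V_j=\sum_{h(i)=j}g_i\beta_{t,i},\qquad S_j=\sum_{h(i)=j}\beta_{t,i}\beta_{t,i}^T,\qquad\delta_t=\sum_{j=1}^R\mathbf E\big\|\mathbf E[S_j\mid\mathcal F_{t+1}]-\Sigma/R\big\|_1 .$$

The vectors $V_j$ are $\mathcal F_{t+1}$-measurable. We shall find a time at which $\delta_t$ is small.

The numbers $p_t=\mathbf E|\mathbf E[B_t\mid\mathcal F_{t+1}]|^2$ satisfy $\sum_tp_t\le\mathcal E$, by orthogonality of martingale increments.

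Let $P_t$ be the block diagonal matrix with blocks $\mathbf E[\beta_i\beta_i^T\mid\mathcal F_t]+\frac{\mathcal E}{md}I$. It is a martingale with $\mathbf E\operatorname{tr}P_t\le2\mathcal E$. Its eigenvalues lie in a fixed interval whose endpoints have ratio at most $1+4md^2$. So the total increase of $\mathbf E\operatorname{tr}(P_t\ln P_t)$ is at most $2\mathcal E\ln(1+4md^2)$. By (8) and the Cauchy–Schwarz inequality,

$$\sum_t\big(\mathbf E\|P_{t+1}-P_t\|_1\big)^2\le16\mathcal E^2\ln(1+4md^2). \tag{12}$$

Put $\bar\beta_i=\mathbf E[\beta_i\mid\mathcal F_t]$ and $c_i=\mathbf E[\beta_{t,i}\mid\mathcal F_{t+1}]$. The matrix $\mathbf E[\beta_{t,i}\beta_{t,i}^T\mid\mathcal F_{t+1}]-\Sigma_i$ equals the $i$-th block of $P_{t+1}-P_t$ minus $c_i\bar\beta_i^T+\bar\beta_ic_i^T$. Consequently,

$$\sum_j\mathbf E\big\|\mathbf E[S_j\mid\mathcal F_{t+1}]-\Sigma^{(j)}\big\|_1\le\mathbf E\|P_{t+1}-P_t\|_1+2\sqrt{\mathcal Ep_t}. \tag{13}$$

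To compare $\Sigma^{(j)}$ with $\Sigma/R$, condition on $\mathcal F_t$ and $h$, and let $j=h(i)$. The vector $g_iV_j$ has cross-covariance $\Sigma_i$ with $\beta_{t,i}$. Its own covariance is $\Sigma^{(j)}+2\Sigma_i\preceq3\Sigma^{(j)}$. With $+$ denoting the pseudoinverse, the vector

$$Y_i=\tfrac13\Sigma_i(\Sigma^{(j)})^+g_iV_j$$

is $\mathcal F_{t+1}$-measurable. Hence

$$p_t\ge\sum_i\mathbf E\big(2\langle\beta_{t,i},Y_i\rangle-|Y_i|^2\big)\ge\tfrac13\sum_i\mathbf E\operatorname{tr}\big(\Sigma_i(\Sigma^{(h(i))})^+\Sigma_i\big).$$

Given $\mathcal F_t$, each $\Sigma^{(j)}$ is a sum of independent matrices and has mean $\Sigma/R$. Symmetrization and the inequality $\|FG\|_1\le|F||G|$ give

$$\begin{aligned}\sum_j\mathbf E\|\Sigma^{(j)}-\Sigma/R\|_1&\le2\sum_j\mathbf E\Big\|\sum_{h(i)=j}\xi_i\Sigma_i\Big\|_1\\&\le2\sum_j\mathbf E\Big[(\operatorname{tr}\Sigma^{(j)})^{1/2}\Big|\big((\Sigma^{(j)})^+\big)^{1/2}\sum_{h(i)=j}\xi_i\Sigma_i\Big|\Big]\le2\sqrt{3\mathcal Ep_t}.\end{aligned}$$

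Combining this with (13), we get $\delta_t\le\mathbf E\|P_{t+1}-P_t\|_1+6\sqrt{\mathcal Ep_t}$. By (12),

$$\sum_t\delta_t^2\le104\,\mathcal E^2\ln(1+4md^2).$$

So some $t\in[t_1,t_1+r)$ has $\delta_t\le11\mathcal E/\Lambda$, which means that $\nu\delta_t\le44\lambda^2$. Fix this $t$.

*Step 3: comparison with a Gaussian array.* Let $V=(V_1,\dots,V_R)$. Let $\Gamma_j=(\Sigma/R)^{1/2}\gamma_j$, where $\gamma_0,\dots,\gamma_R$ are new independent standard Gaussian vectors in $\mathbf R^d$. Given $A$, $\mathcal F_t$ and $h$, the $V_j$ are independent centered Gaussian vectors with covariances $S_j$.

Let $\Phi$ be a convex function of arrays with $2\nu$-Lipschitz gradient. Gaussian interpolation gives

$$\mathbf E\Phi(V)-\mathbf E\Phi(\Gamma)=\frac12\int_0^1\sum_j\mathbf E\operatorname{tr}\big[(S_j-\Sigma/R)H_j(\tau)\big]\,d\tau ,$$

where $H_j(\tau)$ is the $j$-th diagonal block of $\nabla^2\Phi(\sqrt\tau\,V+\sqrt{1-\tau}\,\Gamma)$. This block is determined by $\mathcal F_{t+1}$ and the $\gamma_j$. We may therefore replace $S_j$ by $\mathbf E[S_j\mid\mathcal F_{t+1}]$, and conclude that

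$$|\mathbf E\Phi(V)-\mathbf E\Phi(\Gamma)|\le\nu\delta_t\le44\lambda^2. \tag{14}$$

We use the functions

$$\Phi_1(V)=\sum_j\varphi(V_j),\qquad\Phi_2(V)=\mathbf E_\xi\,\varphi\Big(\sum_j\xi_jV_j\Big),\qquad\Phi(V)=\min_{V'+V''=V}\big[\Phi_1(V')+\Phi_2(V'')\big].$$

All three are convex and have $2\nu$-Lipschitz gradients. For $\Phi$ this holds because infimal convolution with a convex function preserves the property. Observe that

$$\mathbf E\Phi_2(V)=\ell_\nu(B_t)^2,\qquad\mathbf E\Phi_2(\Gamma)=\mathbf E\varphi(\Sigma^{1/2}\gamma_0).$$

Split $V=V'+V''$ according to $B_t=D_t-D_tU$. If $n_j=|h^{-1}(j)|$, the bound on the rows of $D_t$ gives $\mathbf E\varphi(V_j')\le4\mathbf En_j^2\le8m^2/R^2$. By (10) and (11),

$$\mathbf E\Phi(V)\le8m^2/R+\ell_\nu(D_tU)^2\le32K^2\lambda^2. \tag{15}$$

It remains to show that on Gaussian arrays $\Phi$ controls $\Phi_2$. Condition on $\mathcal F_t$, and take a measurable optimal decomposition $\Gamma=\Gamma'+\Gamma''$ in $\Phi$. Put

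$$G'=R^{-1/2}\sum_j\mathbf E[\Gamma_j'\gamma_j^T],\qquad G''=R^{-1/2}\sum_j\mathbf E[\Gamma_j''\gamma_j^T].$$

Then $G'+G''=\Sigma^{1/2}$. Apply (7), in the norm $\sqrt\varphi$, to each pair $(\Gamma_j',\gamma_j)$. Convexity and homogeneity yield

$$\mathbf E\varphi(G'\gamma_0)\le K^2\,\mathbf E\Phi_1(\Gamma').$$

For fixed signs $\xi$, the vector $\gamma^\xi=R^{-1/2}\sum_j\xi_j\gamma_j$ is standard Gaussian. The matrix $G''$ is the average over $\xi$ of $\mathbf E[(\sum_j\xi_j\Gamma_j'')(\gamma^\xi)^T]$. So (7) also yields

$$\mathbf E\varphi(G''\gamma_0)\le K^2\,\mathbf E\Phi_2(\Gamma'').$$

Thus $\mathbf E\Phi_2(\Gamma)\le2K^2\,\mathbf E\Phi(\Gamma)$. Applying (14) to $\Phi_2$ and to $\Phi$, and then (15), we obtain

$$\ell_\nu(B_t)^2\le44\lambda^2+2K^2(44\lambda^2+32K^2\lambda^2)\le196K^4\lambda^2 .$$

Therefore $\ell_\nu(D_t)\le\ell_\nu(B_t)+\ell_\nu(D_tU)\le19K^2\lambda$. Since $t\le s+\Lambda+r$, one more application of (10) proves the lemma. ∎

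### 4.3 Proof of Theorem 3

Start with $\mu=1/d$. By (6) and (9),

$$\ell_\mu(D_0)^2\le\mathbf E|A|^2/d\le m\le m^2/R .$$

Take $\Lambda=\lceil\kappa(d)\rceil$ and apply Lemma 2 $J=\lceil\ln d/\ln\Lambda\rceil$ times, which brings $\mu$ to at least one. Each application multiplies $\lambda$ by at most $39K^2$. After $t=J(\Lambda+r)\le\kappa(d)^C\ln(2m)$ probes, (9) gives

$$\mathbf E\|D_t^Tg\|\le2\sqrt2\,(39K^2)^J\,m/\sqrt R=:\alpha\le\kappa(d)^C\,m/\sqrt R .$$

Write $\ell(M)=\mathbf E_g\|M^Tg\|$, and let $S$ be the random matrix whose rows are the query vectors. We have shown that, for every prior on $\mathcal A$, some measurable decoder $\psi(S,SA)\in\mathcal A$ has risk $\mathbf E\,\ell(A-\psi)\le\alpha$.

We now remove the dependence on the prior. Let the procedure add $\sigma$ times a standard Gaussian matrix to $SA$. We claim that, for some $\sigma>0$, the posterior mean has risk at most $3\alpha$ under every prior.

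Suppose not, and take offending priors for a sequence $\sigma_l\to0$. Let $A_l$ and $A_l'$ be conditionally independent copies of the matrix, given $S$ and the noisy observation. By Jensen's inequality, $\mathbf E\,\ell(A_l-A_l')>3\alpha$. Also $S(A_l-A_l')\to0$ in probability.

Since $\mathcal A$ is compact, a subsequence of $(S,A_l,A_l')$ converges in law to some $(S,A,A')$. The matrices $A$ and $A'$ have the same law, and each is independent of $S$. Moreover, $SA=SA'$ almost surely and $\mathbf E\,\ell(A-A')\ge3\alpha$. But the noiseless decoder for this common law gives $\mathbf E\,\ell(A-A')\le2\alpha$. This contradiction proves the claim.

For such a $\sigma$, the laws of the observations have densities with respect to one probability measure. The $\mathcal A$-valued decoders form a weakly compact convex subset of the corresponding space $L_2$. For each $A$, the risk is convex and continuous on this set, and hence weakly lower semicontinuous. Fan's minimax theorem [23], applied against finitely supported priors, gives one decoder with risk at most $3\alpha$ for every $A\in\mathcal A$. ∎

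## 5 Deterministic methods

We use a resisting oracle built from a chain of rank-one matrices, as in [11]. Sections of the cube are used in a similar way in [9].

**Proof of Theorem 2.** Put $p=k+1$, $q=(48p^3)^2$ and $\zeta=1/(8\sqrt p)$. To each nonempty word $\omega$ of length at most $p$ over $q$ letters, assign a unit vector $e_\omega$, so that distinct vectors have scalar product at most $1/q$ in absolute value. Normalized random sign vectors achieve this in dimension $O(q^2p\ln q)$.

For a word $\omega$ of length $p$, let $z_\omega$ be the sum of the vectors assigned to its $p$ prefixes. Let $X$ be the convex hull of all the $z_\omega$.

The adversary constructs a word $\omega$, vectors $d_1,\dots,d_p$, and vectors $v_1,\dots,v_p\in[-1,1]^{4p}$. With $v_1=(1,\dots,1)$ and $v_{p+1}=0$, it sets

$$F(x)=v_1+\sum_{j=1}^p(v_{j+1}-v_j)\langle d_j,x\rangle .$$

The constraints are $(\pm F_i(x)-\zeta)/2\le0$. We allow the $t$-th query to request both $F(x_t)$ and the affine function $\langle y_t,F(\cdot)\rangle$. Denote the output by $x_p$.

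On receiving $x_t$, let $P$ be the orthogonal projection onto the span of $x_1,\dots,x_t$. The Gram matrix of the $q$ vectors that extend the current word by one letter has norm at most 2. So one of them, say $e$, satisfies $|Pe|^2\le2p/q$. Append its letter to $\omega$, and put $d_t=e-Pe$.

For $t\le k$, take for $v_{t+1}$ a vertex of the section of the cube orthogonal to $y_1,\dots,y_t,v_1,\dots,v_t$. At least $2p$ of its coordinates equal $\pm1$.

By these orthogonality relations, the answers to query $t$ involve only $v_1,\dots,v_t$ and $d_1,\dots,d_t$. They are therefore consistent with all later choices.

Suppose that $\omega'$ shares exactly $j$ initial letters with $\omega$. Then $\langle d_l,z_{\omega'}\rangle$ differs from the indicator of $l\le j$ by at most $p/q+p\sqrt{2p/q}$. Hence

$$|F(z_{\omega'})-v_{j+1}|_\infty\le6p^{5/2}q^{-1/2}=\zeta .$$

This proves (2), and it shows that $z_\omega$ is feasible.

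Finally, $\langle d_p,x_p\rangle=0$, so $F(x_p)=\sum_{j\le p}c_jv_j$ with $\sum_jc_j=1$. The $v_j$ are orthogonal, which gives $|F(x_p)|^2\ge2p\sum_jc_j^2\ge2$. Thus $|F(x_p)|_\infty\ge(2p)^{-1/2}$, and the violation is at least $((2p)^{-1/2}-\zeta)/2\ge1/(4\sqrt p)$. ∎

## 6 Conclusions

Regularization accelerates constraint aggregation on every compact convex set, up to a factor $n^{o(1)}$ and logarithms, provided that the metric is learned from random aggregates. No regularity, sign or norm assumption beyond (2) is involved. In the worst case over $X$, no deterministic method can improve the classical exponent.

Two questions remain open. First, we have not shown that the exponent $4/3$ is optimal. It comes from the term $R^{-1/2}$ in (3), and replacing that term by $R^{-1}$ would give the exponent 1. Second, the decoder of Theorem 3 is obtained from a minimax argument, and it is unknown for which norms it can be computed efficiently.

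## References

[1] M. Davidson, Proximal point mappings and constraint aggregation principle, working paper WP-96-102, IIASA, Laxenburg, 1996.

[2] Yu. M. Ermoliev, A. V. Kryazhimskii and A. Ruszczyński, Constraint aggregation principle in convex optimization, Math. Programming, 76 (1997), pp. 353–372.

[3] S. Plotkin, D. Shmoys and É. Tardos, Fast approximation algorithms for fractional packing and covering problems, Math. Oper. Res., 20 (1995).

[4] S. Arora, E. Hazan and S. Kale, The multiplicative weights update method: a meta-algorithm and applications, Theory of Computing, 8 (2012).

[5] P. Klein and N. E. Young, On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms, SIAM J. Comput., 44 (2015).

[6] Yu. Nesterov, Smooth minimization of non-smooth functions, Math. Programming, 103 (2005).

[7] A. Nemirovski, Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM J. Optim., 15 (2004).

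[8] J. Sherman, Area-convexity, ℓ∞ regularization, and undirected multicommodity flow, STOC, 2017.

[9] J. Diakonikolas and G. Kornowski, Nearly-tight oracle complexity of packing and covering linear programs, arXiv:2611.30805, 2026.

[10] I. Karmarkar, L. O'Carroll and A. Sidford, Solving matrix games with near-optimal matvec complexity, arXiv:2601.02347, 2026.

[11] G. Kornowski and O. Shamir, The oracle complexity of simplex-based matrix games, COLT, 2025; extended version, 2026.

[12] W. Wu and C. Fang, Randomized matvec lower bounds for simplex-based matrix games, arXiv:2610.02095, 2026.

[13] A. Rakhlin and K. Sridharan, Optimization, learning, and games with predictable sequences, NIPS, 2013.

[14] J. Duchi, E. Hazan and Y. Singer, Adaptive subgradient methods for online learning and stochastic optimization, J. Mach. Learn. Res., 12 (2011).

[15] B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer and J. Temme, A trajectorial interpretation of Doob's martingale inequalities, Ann. Appl. Probab., 23 (2013).

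[16] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, Uniform sampling for matrix approximation, ITCS, 2015.

[17] M. Ledoux and M. Talagrand, Probability in Banach Spaces, Springer, Berlin, 1991.

[18] G. Pisier, The Volume of Convex Bodies and Banach Space Geometry, Cambridge Univ. Press, 1989.

[19] G. Lindblad, Expectations and entropy inequalities for finite quantum systems, Comm. Math. Phys., 39 (1974).

[20] M. Charikar, K. Chen and M. Farach-Colton, Finding frequent items in data streams, ICALP, 2002.

[21] A. Montanari, Estimating random variables from random sparse observations, European Trans. Telecommunications, 19 (2008).

[22] M. Ledoux, I. Nourdin and G. Peccati, Stein's method, logarithmic Sobolev and transport inequalities, Geom. Funct. Anal., 25 (2015).

[23] K. Fan, Minimax theorems, Proc. Nat. Acad. Sci. USA, 39 (1953).
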